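\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Characteristic Laplace and Gaussian kernels on Banach spaces, and the role of Rademacher type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On most Banach spaces, neither the Laplace kernel nor the Gaussian kernel is positive definite. We show that the Laplace kernel with one fixed bandwidth is nevertheless characteristic on every separable Banach space, and that the Gaussian kernel is characteristic on every separable Banach space of type $2$. In both cases, the uniform distance between mean embeddings metrizes weak convergence. The type assumption cannot be lowered to any $p<2$: we construct an equivalent norm on $\ell^p$, $1<p<2$, for which two different compactly supported probability measures have the same Gaussian mean embedding. Thus, for $1<p<\infty$, the Gaussian kernel is characteristic for all equivalent norms on an infinite dimensional separable $L^p$ space if and only if $p\ge2$.
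\end{abstract}

\section{Introduction}

A bounded measurable kernel $k$ assigns to each probability measure $P$ the function $\int k(x,\cdot)\diff P(x)$, its \emph{mean embedding}. The kernel is \emph{characteristic} if this function determines $P$. The consistency of kernel two-sample tests \citep{Gretton2012} and the strict propriety of kernel scores \citep{Gneiting2007} both rest on this property. For data in a normed space, the most common choices are the Laplace and the Gaussian kernel,
\[
\exp(-\|x-y\|)\qquad\text{and}\qquad\exp(-\|x-y\|^2).
\]
This paper asks on which infinite dimensional spaces they are characteristic.

When these kernels are positive definite, the answer is known. For the Gaussian kernel on a separable Hilbert space it is affirmative by work of \citet{Guella2020}, \citet{Wynne2022} and \citet{Ziegel2024}. The same holds for the Laplace kernel if the norm is of negative type, as in $L^p$ with $1\le p\le2$; see \citet[Theorem 4.2]{Guella2020} and, for strong negative type, \citet{Ziegel2024}. But positive definiteness is rare. The Gaussian kernel has this property only on Hilbert spaces \citep[Section 5.2]{Berg1984}. On infinite dimensional $L^p$ spaces with $p>2$, and hence on $C([0,1])$, the only continuous radial functions that have it are constant \citep{Bretagnolle1966}. For this reason, \citet{Ziegel2024} rule out a Banach space version of their Hilbert space theorem, and on general Banach spaces they use kernels that are radial for a different, weaker norm.

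Injectivity of the mean embedding makes sense without positive definiteness; on $\R^d$, this point of view appears in \citet{Sriperumbudur2011}. For arbitrary norms in infinite dimensions, the closest result is the theorem of \citet{Preiss1991} that a finite measure on a separable Banach space is determined by its values on all balls. Equivalently, it is determined by its Laplace mean embeddings for \emph{all} bandwidths together \citep[Lemma 2.3]{vanDelft2026}. Statistical methods for such spaces therefore work with balls of varying radii \citep{Pan2018,vanDelft2026}. Uniqueness theorems for a single radial function have been proved for special norms, notably for powers of the norm in $L^p$ spaces and spaces of continuous functions \citep{Linde1986,Gorin1987}. We are not aware of one that applies to every norm.

We show that the relevant property of the space is its Rademacher type. In Section~\ref{sec:positive}, we prove that $\exp(-\|x-y\|^p)$ has an injective mean embedding on every separable Banach space of type $p$. This covers the Laplace kernel on \emph{every} separable Banach space, which strengthens the theorem of Preiss and Ti\v{s}er, and the Gaussian kernel on every space of type $2$. We also obtain metrics for weak convergence, universal approximation with one bandwidth, and strictly proper scoring rules. In Section~\ref{sec:Lp}, we show that the Gaussian kernel can fail to be characteristic on spaces of any type $p<2$, already after renorming $\ell^p$. So the two kernels behave differently, and the Hilbert space theorem extends to all equivalent norms on $L^p$, $1<p<\infty$, exactly when $p\ge2$. Notation is collected in Section~\ref{sec:prelim}, and Section~\ref{sec:discussion} lists some open questions.

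\section{Preliminaries}\label{sec:prelim}

\subsection{Kernel embeddings}

Throughout, $B$ is a real separable Banach space with dual $B'$. We write $\M(B)$ for the finite signed Borel measures on $B$, with total variation norm $\|\cdot\|_{TV}$. The subsets $\M_1(B)$ and $\M_0(B)$ consist of the probability measures and of the measures of total mass zero. Each $\mu\in\M(B)$ is determined by its Fourier transform $\hat\mu(\xi)=\int e^{i\xi(x)}\diff\mu(x)$, $\xi\in B'$. The image of $\mu$ under $x\mapsto-x$ is denoted by $\check\mu$.

Kernels are not assumed to be positive definite. A bounded Borel function $f:B\to\R$ defines the kernel $f(x-y)$ and the mean embedding
\[
\Phi_f(\mu)(a):=\int f(x-a)\diff\mu(x),\qquad a\in B,\ \mu\in\M(B).
\]
The kernel is characteristic if $\Phi_f$ is injective on $\M_1(B)$. By Fubini's theorem, every finite complex measure $\nu$ satisfies
\begin{equation}\label{eq:conv}
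\Big|\int f\diff(\mu*\nu)\Big|\le\|\Phi_f(\mu)\|_\infty\,\|\nu\|_{TV}.
\end{equation}

\subsection{Further definitions and notation}

The space $B$ has \emph{type} $p\in[1,2]$ if there is a constant $C_p$ such that
\[
\E\Big\|\sum_{i=1}^nX_i\Big\|^p\le C_p\sum_{i=1}^n\E\|X_i\|^p
\]
for all $n$ and all independent, bounded, centered random elements $X_1,\dots,X_n$ of $B$. This is equivalent to the usual definition by Rademacher sums, and it is unaffected by passing to an equivalent norm. Every Banach space has type $1$, finite dimensional spaces have type $2$, and $L^p$, $1\le p<\infty$, has type $\min(p,2)$ \citep[Section 9.2]{Ledoux1991}.

Hilbert space norms are written $|\cdot|$. We call a function on a Hilbert space \emph{smooth} if it is $C^\infty$ and if it and each of its derivatives are bounded on bounded sets. For example, if $g$ is $C^\infty$ on $\R^d\times\R$ and each $g(\cdot,r)$ vanishes at $0$ together with its gradient, then $(z,r)\mapsto\sum_jg(z_j,r)$ is smooth on $\ell^2(\N;\R^d)\times\R$.

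\section{Characteristic kernels on Banach spaces of type $p$}\label{sec:positive}

\begin{theorem}\label{thm:main}
Let $B$ be a separable Banach space of type $p\in[1,2]$, and let $f$ be a Borel function such that, for some $C>0$,
\begin{equation}\label{eq:sandwich}
C^{-1}\exp(-C\|x\|^p)\le f(x)\le C\exp(-\|x\|/C),\qquad x\in B.
\end{equation}
Then $\Phi_f$ is injective on $\M(B)$. In particular, for each fixed bandwidth, the Laplace kernel is characteristic on every separable Banach space, and the Gaussian kernel is characteristic on every separable Banach space of type $2$.
\end{theorem}

Only the size of $f$ matters. For instance, Mat\'ern functions of the norm satisfy \eqref{eq:sandwich} with $p=1$. Since $e^{-\|x\|}=\int_0^\infty e^{-r}\mathbf 1\{\|x\|\le r\}\diff r$, the theorem contains that of \citet{Preiss1991}, which is not used in the proof.

Without positive definiteness, the kernel does not define a maximum mean discrepancy. The uniform distance between embeddings can take its place.

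\begin{theorem}\label{thm:weak}
Let $B$ be a separable Banach space of type $p\in[1,2]$, and let $f(x)=\exp(-c\|x\|^p)$ with $c>0$. Then the metric $\|\Phi_f(P)-\Phi_f(Q)\|_\infty$ metrizes weak convergence on $\M_1(B)$.
\end{theorem}

Theorem~\ref{thm:main} also yields universal approximation, as well as positive definite kernels.

\begin{corollary}\label{cor:apps}
Let $B$ and $f$ be as in Theorem~\ref{thm:main}, with $f$ continuous.
\begin{enumerate}
\item[(a)] The translates of $f$ span a dense subspace of $C(K)$ for every compact $K\subseteq B$.
\item[(b)] If $\nu\in\M_1(B)$ has full support, then $k(x,y)=\int f(x-a)f(y-a)\diff\nu(a)$ satisfies $\iint k\diff\mu\diff\mu>0$ for all $\mu\in\M(B)\setminus\{0\}$. Hence its kernel score is strictly proper on $\M_1(B)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from the Hahn--Banach and Riesz theorems. In (b), the double integral equals $\int\Phi_f(\mu)^2\diff\nu$, and $\Phi_f(\mu)$ is continuous and not identically zero.
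\end{proof}

Both theorems are proved by comparing two estimates for $\E f(S_n)$, where $S_n$ is a symmetric random walk. A non-zero measure with vanishing embedding forces exponential decay in $n$, whereas type $p$ excludes it. We begin with a form of the classical two-constants theorem.

\begin{lemma}\label{lem:strip}
For $r,t_0>0$ there is a constant $C$ with the following property. If $F$ is holomorphic on $\{|\operatorname{Re}z|<r\}$, $|F|\le1$ and $F(0)\ne0$, then
\[
\int_{-t_0}^{t_0}\log\frac1{|F(it)|}\diff t\le C\log\frac1{|F(0)|}.
\]
\end{lemma}
\begin{proof}
The function $\log|F|$ is subharmonic and non-positive. On the strip $\{0<\operatorname{Re}z<r\}$ it is therefore bounded above by the Poisson integral of its values on $[-it_0,it_0]$. The Poisson kernel of the strip is positive and continuous. Hence $\log|F(z)|\le c\int_{-t_0}^{t_0}\log|F(it)|\diff t$ for $|z|=r/2$ and $|\arg z|\le\pi/4$, where $c=c(r,t_0)>0$. Now apply the sub-mean value inequality on the circle $|z|=r/2$.
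\end{proof}

\begin{proposition}\label{prop:key}
Let $f$ be a Borel function with $0<f(x)\le e^{-r\|x\|}$ for some $r>0$. Let $\xi\in B'\setminus\{0\}$ and $t_0>0$. There is a constant $C$ such that
\begin{equation}\label{eq:key}
\int_{-t_0}^{t_0}|\hat\mu(t\xi)|^2\diff t\le-\frac Cn\log\int f\diff\rho^{*n}+4t_0e^{n/2}\|\Phi_f(\mu)\|_\infty
\end{equation}
for all $n\in\N$, $\mu\in\M(B)$ and $\rho\in\M_1(B)$ with $|\mu|\le\rho$.
\end{proposition}
\begin{proof}
The function $F(z)=\int f(x)e^{z\xi(x)}\diff\rho^{*n}(x)$ is holomorphic and bounded by $1$ for $|\operatorname{Re}z|<r/\|\xi\|$. Fix $t\in\R$, and put $\beta=\hat\mu(t\xi)$ and $\rho_t=e^{it\xi}\rho$. Then $F(it)=\int f\diff\rho_t^{*n}$. Writing $\mu=g\rho$ with $|g|\le1$, we find
\[
\|\rho_t-\beta\mu\|_{TV}^2\le\int|e^{it\xi}-\beta g|^2\diff\rho=1-2|\beta|^2+|\beta|^2\int g^2\diff\rho\le e^{-|\beta|^2}.
\]
By telescoping, $\rho_t^{*n}-(\rho_t-\beta\mu)^{*n}=\mu*\nu$ with $\|\nu\|_{TV}\le n$. So \eqref{eq:conv} gives $|F(it)|\le e^{-n|\beta|^2/2}+n\|\Phi_f(\mu)\|_\infty$. Since $|\beta|\le1$, it follows that
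\[
\log|F(it)|\le-\frac n2|\hat\mu(t\xi)|^2+ne^{n/2}\|\Phi_f(\mu)\|_\infty.
\]
Integrate over $t$ and apply Lemma~\ref{lem:strip}.
\end{proof}

\begin{lemma}\label{lem:walk}
If $B$ has type $p$, $\rho\in\M_1(B)$ is symmetric and $c>0$, then
\[
\lim_{n\to\infty}\frac1n\log\int e^{-c\|x\|^p}\diff\rho^{*n}(x)=0.
\]
\end{lemma}
\begin{proof}
Let $\eps>0$. Choose a symmetric compact set $K$ with $\rho(K)\ge e^{-\eps}$, and partition it into finitely many Borel cells of diameter at most $\eps$. Let $X_1,X_2,\dots$ be independent with law $\rho(\cdot\,|\,K)$. Let $\mathcal G$ be the $\sigma$-algebra that records the cell of every $X_i$, and put $Y_i=\E[X_i\,|\,\mathcal G]$.

The $Y_i$ are independent, identically distributed, centered and finitely valued. By the finite dimensional central limit theorem, the events $\Omega_n=\{\|Y_1+\dots+Y_n\|\le\eps\sqrt n\}\in\mathcal G$ satisfy $\liminf_n\mathbb P(\Omega_n)>0$. Given $\mathcal G$, the $X_i-Y_i$ are independent, centered and bounded by $\eps$. Hence
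\[
\E\big[\|X_1+\dots+X_n\|^p\,\big|\,\mathcal G\big]\le2(1+C_p)\eps^pn\qquad\text{on }\Omega_n.
\]
Jensen's inequality yields
\[
1\ge\int e^{-c\|x\|^p}\diff\rho^{*n}(x)\ge e^{-\eps n}\,\mathbb P(\Omega_n)\exp\big(-2c(1+C_p)\eps^pn\big).
\]
As $\eps$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After multiplying $f$ by a constant, Proposition~\ref{prop:key} applies. Suppose that $\Phi_f(\mu)=0$ and $\|\mu\|_{TV}=1/2$, and take $\rho=|\mu|+|\check\mu|$. By \eqref{eq:sandwich} and Lemma~\ref{lem:walk}, the right hand side of \eqref{eq:key} tends to $0$ as $n\to\infty$. Since $\hat\mu$ is continuous, it vanishes identically. Hence $\mu=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The translates of $f$ are uniformly bounded and uniformly Lipschitz. So weak convergence implies uniform convergence of the embeddings \citep[Theorem 11.3.3]{Dudley2002}.

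Conversely, let $\|\Phi_f(P_m-P)\|_\infty\to0$. Put
\[
\mu_m=\tfrac14(P_m-P),\qquad\rho_m=\tfrac14(P_m+\check P_m+P+\check P),\qquad\rho=\tfrac12(P+\check P).
\]
As $f$ is even, $\|\Phi_f(\rho_m-\rho)\|_\infty\to0$. Telescoping and \eqref{eq:conv} give $\int f\diff\rho_m^{*n}\to\int f\diff\rho^{*n}$ for each $n$. Apply \eqref{eq:key} to $\mu_m$ and $\rho_m$, and let first $m$ and then $n$ tend to infinity. By Lemma~\ref{lem:walk}, the characteristic functions $t\mapsto\hat P_m(t\xi)$ converge to $t\mapsto\hat P(t\xi)$ locally in $L^2(\R)$. By Gaussian smoothing and Fourier inversion, the law of every $\xi\in B'$ under $P_m$ converges weakly to its law under $P$.

Choose $\xi_i\in B'$ with $\|x\|=\sup_i\xi_i(x)$ for all $x$. The map $x\mapsto(\xi_i(x))_i$ is continuous and injective, hence a Borel isomorphism of $B$ onto a Borel subset of $\R^\N$. The Cram\'er--Wold theorem and Skorokhod's representation in $\R^\N$ provide $X_m\sim P_m$ and $X\sim P$ such that $\xi_i(X_m)\to\xi_i(X)$ almost surely for all $i$. For each $a\in B$, it follows that $\limsup_mf(X_m-a)\le f(X-a)$ almost surely. These variables are bounded and $\E f(X_m-a)\to\E f(X-a)$, so $f(X_m-a)\to f(X-a)$ in $L^1$. Thus $\|X_m-a\|\to\|X-a\|$ in probability.

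Given $\eps>0$, choose finitely many points $a$ such that $X$ is within $\eps$ of one of them with probability at least $1-\eps$. The triangle inequality shows that $\limsup_m\mathbb P(\|X_m-X\|>3\eps)\le\eps$. Hence $P_m\to P$ weakly.
\end{proof}

\section{The Gaussian kernel below type $2$}\label{sec:Lp}

\subsection{Kernels on $L^p$ spaces}

One might suspect that type enters Theorem~\ref{thm:main} only through the method of proof. This is not the case.

\begin{theorem}\label{thm:counter}
Let $B$ be a separable Banach space with a complemented subspace isomorphic to $\ell^p$, where $1<p<2$. Then there are an equivalent norm $\|\cdot\|$ on $B$ and mutually singular, compactly supported $P,Q\in\M_1(B)$ such that
\[
\int e^{-\|x-a\|^2}\diff P(x)=\int e^{-\|x-a\|^2}\diff Q(x)\qquad\text{for all }a\in B.
\]
\end{theorem}

Dilating $P$ and $Q$ shows that, for this norm, no bandwidth makes the Gaussian kernel characteristic. Every infinite dimensional $L^p$ space contains a complemented copy of $\ell^p$. Together with Theorem~\ref{thm:main}, this gives the following dichotomy.

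\begin{corollary}\label{cor:Lp}
Let $L^p$, $1<p<\infty$, be separable and infinite dimensional. The Gaussian kernel is characteristic for every equivalent norm on $L^p$ if and only if $p\ge2$.
\end{corollary}

The change of norm is necessary, as the next result shows. Its proof uses translations by disjointly supported functions, a device from the theory of potentials \citep{Linde1986,Gorin1987}.

\begin{proposition}\label{prop:usual}
On a separable $L^p$ space, $1\le p<\infty$, with its usual norm, the mean embedding of the Gaussian kernel is injective on $\M(L^p)$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $p<2$ and that the dimension is infinite. Let $\mu$ have vanishing embedding, fix $a$, and let $m$ be the image of $\mu$ under $x\mapsto\|x-a\|^p$. Unit vectors $y_n$ with disjoint supports satisfy $\|x-t^{1/p}y_n\|^p\to\|x\|^p+t$. Hence
\[
\int\exp\big(-(r+t)^{2/p}\big)\diff m(r)=0,\qquad t>0.
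\]
If $p=1$, uniqueness of Laplace transforms gives $m=0$. If $1<p<2$, continue the identity analytically to $t\in\mathbb C\setminus(-\infty,0]$. Its jump across the negative axis gives $\int_{[0,t)}h(t-r)\diff m(r)=0$ for all $t>0$, where $h(v)=\operatorname{Im}\exp(-e^{2\pi i/p}v^{2/p})\not\equiv0$. Titchmarsh's convolution theorem again gives $m=0$. Thus the Laplace embedding of $\mu$ vanishes, and $\mu=0$ by Theorem~\ref{thm:main}.
\end{proof}

The rest of the section is devoted to Theorem~\ref{thm:counter}. The norm and the measure are built together, in stages. At each stage we have measures $\mu_1,\mu_2,\dots$ such that the embedding of $\mu_j$ vanishes at all points whose $j$th coordinates are zero. The average of many $\mu_j$ then has an almost vanishing embedding. We move its mass slightly into new dimensions, and extend the norm so that the remaining error cancels exactly. Near the origin this is achieved by a small oscillating term in the norm. Far from the origin it is achieved by an asymmetry of the norm that was prepared one stage earlier.

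Splitting mass repeatedly among many points is in the spirit of the metric space example of \citet{Davies1971}. The oscillating term is inspired by the corrugations of \citet{Nash1954}, and the logarithmic weight in \eqref{eq:W} by the construction of \citet{Kalton1979}.

\subsection{Admissible pairs}

Fix $p\in(1,2)$. Let $E=\ell^2(\N;\R^5)$. The entries of $z\in E$ are written $z_j=(t_j,v_j,m_j,b_j,\bar b_j)$, and $\bb=(b_j,\bar b_j)_{j\in\N}$. For $a\in E^n$, we denote by $a_j\in\R^{5n}$ the collection of the $j$th entries of its $n$ components. The unit vectors of the coordinates $b_j$ and $\bar b_j$ in the \emph{last} factor of $E^n$ are $e_j$ and $\bar e_j$. Put
\[
\eps_n=100^{-n},\qquad\lambda_n=\eps_n^{-2}\log(1/\eps_n).
\]
In the following definition, $V$ is a squared norm, and the variable $u$ stands for the size of the coordinates that will be added later.

\begin{definition}
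A continuous function $V:E^n\times\R\to\R$ and a sequence $(\mu_j)$ in $\M_0(E^n)$ form an \emph{admissible pair of order $n$} if the following conditions hold.
\begin{enumerate}
\item[(A1)] $V(ra,ru)=r^2V(a,u)$ for all $r\in\R$, and $V(a,-u)=V(a,u)$. The function $V(\cdot,1)$ is smooth, and $V-c|\cdot|^2$ is convex for some $c>0$.
\item[(A2)] There is $\sigma\in(0,1)$ such that, for all $j$,
\[
V(a+te_j,u)=V(a+t\bar e_j,u)+\lambda_nt^2\qquad\text{if }a\perp e_j,\bar e_j\text{ and }|t|\le\sigma|(a,u)|.
\]
\item[(A3)] The support of each $\mu_j$ is compact, involves finitely many coordinates, and is orthogonal to all $e_i,\bar e_i$. The supports and the total variations are bounded uniformly in $j$.
\item[(A4)] $\int e^{-V(a+x,u)}\diff\mu_j(x)=0$ whenever $a_j=0$.
\end{enumerate}
\end{definition}

Note that (A1) implies $V\ge c|\cdot|^2$. An admissible pair of order $1$ is given by
\begin{equation}\label{eq:start}
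V(z,u)=|z|^2+u^2+\lambda_1\sum_jb_j^2,\qquad\mu_j=\delta_{y_j}-\delta_{-y_j},
\end{equation}
where $y_j$ is the unit vector of the coordinate $t_j$.

New factors will be attached by means of Orlicz norms. For $s\in(0,1]$, let
\[
\psi_s(r)=\frac{(r^2+s^2)^{p/2}-s^p}{(1+s^2)^{p/2}-s^p},\qquad\|z\|_{(s)}=\inf\Big\{r>0:\sum_j\psi_s(|z_j|/r)\le1\Big\}.
\]
The function $\psi_s$ is convex in $r$ and concave in $r^2$, and $\psi_s(1)=1$. Hence $|z|\le\|z\|_{(s)}$, with equality if only one entry $z_j$ is non-zero. Moreover,
\begin{equation}\label{eq:psi}
\psi_s(r)\asymp\min(r^p,s^{p-2}r^2),\qquad r\ge0,
\end{equation}
with constants independent of $s$. Given $s$ and $\eps\in(0,1)$, define a norm on $E\times\R$ by
\[
N(z,u')=\big(|u'|^p+\|(z,\eps u')\|_{(s)}^p\big)^{1/p},
\]
where $\eps u'$ is treated as one further entry of the sequence $z$. It depends on $z$ only through the numbers $|z_j|$, and
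\begin{equation}\label{eq:N}
|u'|^p+\|z\|_{(s)}^p\le N(z,u')^p\le(1+2\eps)|u'|^p+2\|z\|_{(s)}^p.
\end{equation}
The function $N(\cdot,1)$ is smooth by the implicit function theorem. Indeed, $r=\|(z,\eps)\|_{(s)}\ge\eps$ solves $\psi_s(\eps/r)+\sum_j\psi_s(|z_j|/r)=1$, and by convexity the derivative of the left hand side with respect to $r$ is at most $-1/r$ there.

Finally, for $\eps=\eps_n$ we define measures on $E^{n+1}=E^n\times E$. On the factor $E^n$, let $\nu_j=\delta_{\eps e_j}-\eps\,\delta_{\eps\bar e_j}$. On the new factor $E$, let $\vartheta_j^\pm$ be the law of the vector whose only non-zero entry is
\begin{equation}\label{eq:particle}
z_j=\eps\big(1,\tau,\pm\sqrt{2-\tau^2},0,0\big),\qquad\tau\text{ uniform on }[0,1].
\end{equation}
This entry always has length $\sqrt3\,\eps$.

\begin{proposition}\label{prop:step}
Let $(V,(\mu_j))$ be admissible of order $n$, and let $\eps=\eps_n$. There is $s\in(0,1]$ such that the following holds for all sufficiently large $M\in\N$. With $\bar\mu=M^{-1}\sum_{i=1}^M\mu_i$ and
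\[
\mu_j'=\nu_j*\big(\bar\mu*\vartheta_j^-+\eps\vartheta_j^+-\eps\vartheta_j^-\big),
\]
there is a function $V'$ on $E^n\times E\times\R$ such that $(V',(\mu_j'))$ is admissible of order $n+1$ and
\begin{equation}\label{eq:close}
V'(a,0,0)=V(a,0),\qquad\big|V'(a,z,u')-V(a,N(z,u'))\big|\le\eps\,V(a,N(z,u')).
\end{equation}
\end{proposition}

The proof needs two lemmas.

\begin{lemma}\label{lem:average}
Let $I$ be a compact interval, and let $F_j$ be $C^\infty$ functions on $E^n\times I$ whose derivatives of each order are bounded on bounded sets, uniformly in $j$. Suppose that $F_j(a,w)=0$ whenever $a_j=0$. Then $M^{-1}\sum_{j\le M}F_j$ and each of its derivatives are $O(M^{-1/2})$ on bounded sets.
\end{lemma}
\begin{proof}
Let $k\ge0$. The derivative $D^kF_j(a,w)[h^1,\dots,h^k]$ vanishes if $a_j=h^1_j=\dots=h^k_j=0$. For bounded $a$ and unit vectors $h^i$, its absolute value is therefore at most $C(|a_j|+\sum_i|h^i_j|)$. Sum over $j$ and use the Cauchy--Schwarz inequality.
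\end{proof}

\begin{lemma}\label{lem:wave}
Let $\omega>0$ and $K\in\N$. There are a neighborhood $O$ of $0$ in the space of real polynomials of degree less than $K$, a $C^\infty$ function $q:O\times\R/\mathbb Z\to\R$, and positive $C^\infty$ functions $\phi_0,\phi_1$ on $(0,\infty)$ such that $q(0,\theta)=\omega\cos2\pi\theta$ and
\[
\int_0^1e^{-wq(\Lambda,\theta)}\diff\theta=\phi_0(w)+\phi_1(w)\Lambda(w),\qquad\Lambda\in O,\ w>0.
\]
\end{lemma}
\begin{proof}
Let $H_0$ be the distribution function of $\omega\cos2\pi\theta$ for uniform $\theta$. Let $\eta\ge0$ be a non-zero $C^\infty$ function with compact support in $(-\omega,\omega)$. For small $\Lambda$, the function $H_\Lambda=H_0+\Lambda(\mathrm d/\mathrm dy)\eta$ is a distribution function with positive derivative on $(-\omega,\omega)$, and it equals $H_0$ near $\pm\omega$. So $H_\Lambda^{-1}(H_0(y))$ equals $y$ near $\pm\omega$ and is $C^\infty$ in $(\Lambda,y)\in O\times[-\omega,\omega]$. Put $q(\Lambda,\theta)=H_\Lambda^{-1}(H_0(\omega\cos2\pi\theta))$. This variable has distribution function $H_\Lambda$. Integration by parts gives the formula, with $\phi_0(w)=\int e^{-wy}\diff H_0(y)$ and $\phi_1(w)=w\int e^{-wy}\eta(y)\diff y$.
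\end{proof}

\subsection{The inductive step}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $c$ and $\sigma$ be as in (A1) and (A2). Let $Y$ be the linear span of the supports of the $\mu_i$, and let $D$ bound $|x|$ on these supports. Put
\[
\gamma=c\eps/4,\qquad K=\lceil144/\sigma^2\rceil,\qquad L=1+3(K+1)D/\eps,\qquad r_0=2L+1/\sigma.
\]
We shall choose $s$, then $\omega$, and finally $M$. The functions $q,\phi_0,\phi_1$ are those of Lemma~\ref{lem:wave} for $\omega$ and $K$.

\medskip\noindent\emph{Step 1: the asymmetry for the next stage.}
Let $\kappa:\R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $a\in E^n$, $z\in E$ and $u\in\R$, define
\begin{equation}\label{eq:W}
W(a,\bb,u)=\Psi\big(\bb,\log|(a,\bb,u)|\big),\qquad\Psi(\bb,\ell)=\lambda_{n+1}\sum_jb_j^2\,\kappa\Big(\frac{\log|b_j|-\ell}M\Big),
\end{equation}
where terms with $b_j=0$ are zero. The function $W$ is $2$-homogeneous, it depends on $a$ only through $|a|$, and $W(\cdot,\cdot,1)$ is smooth.

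For $k\ge0$, the second derivative of $r\mapsto r^2\kappa^{(k)}((\log|r|-\ell)/M)$ is $2\kappa^{(k)}+3\kappa^{(k+1)}/M+\kappa^{(k+2)}/M^2$, evaluated at $(\log|r|-\ell)/M$. Hence the Hessian of $\Psi$ in $\bb$ is diagonal, bounded uniformly in $M$, and bounded below by $-O(1/M)$. For $k\ge1$, the function $\partial_\ell^k\Psi$ and its first two derivatives in $\bb$ are $O(1/M)$ on bounded sets. By the chain rule on the unit sphere and by homogeneity,
\begin{equation}\label{eq:HessW}
D^2W\ge-O(1/M)\qquad\text{uniformly off the origin.}
\end{equation}

Suppose that $e^{-M}\le s$ and $\|z\|_{(s)}\le u$, and put $r=|(a,\bb,u)|$. Only indices with $|b_j|\le sr$ contribute to $W$. For these, \eqref{eq:psi} gives $(b_j/r)^2\le Cs^{2-p}\psi_s(|z_j|/r)$. Thus $W\le C\lambda_{n+1}s^{2-p}r^2$, where $r^2\le|a|^2+2u^2$. Since $p<2$, we can fix $s$ so small that, for all large $M$,
\begin{equation}\label{eq:sizeW}
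0\le W(a,\bb,u)\le\gamma(|a|^2+u^2)\qquad\text{if }\|z\|_{(s)}\le u.
\end{equation}

\medskip\noindent\emph{Step 2: the error of the average.}
Put $G(a,\bb)=V(a,1)+W(a,\bb,1)$. Let $T=\{t\in\R:\sigma/4\le|t|\le3\}$ and $I=\{\eps^2/t^2:t\in T\}$. For $t\in T$, define commuting operators on functions of $a$ by
\[
\Delta_tF(a)=-\frac1\eps\int F(a+tx/\eps)\diff\bar\mu(x).
\]
We consider families, indexed by $M$, of smooth functions of $a$, $\bb$, $w\in I$ and finitely many variables in $T$. Call such a family \emph{tame} if each derivative (of order $\ge0$) with at most two differentiations in $\bb$ is bounded on bounded sets, uniformly in $M$. Call it \emph{negligible} if each such derivative tends to $0$ uniformly on bounded sets as $M\to\infty$. A negligible family stays negligible under multiplication by a tame family and under differentiation in $w$. By (A3), it also stays negligible under the operators $\Delta_{\pm\eps/\sqrt w}$.

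By Step 1, $\Psi(\bb,0)$ is tame and $W(a,\bb,1)-\Psi(\bb,0)$ is negligible. So $e^{wG}$ and $e^{-wG}$ are tame, and $e^{-wG}-e^{-w\Psi(\bb,0)}e^{-wV(a,1)}$ is negligible. By (A1),
\[
\int e^{-wV(a\pm x/\sqrt w,\,1)}\diff\mu_i(x)=\int e^{-V(\pm\sqrt w\,a+x,\,\sqrt w)}\diff\mu_i(x),
\]
and by (A4) this vanishes if $a_i=0$. Lemma~\ref{lem:average} now shows that
\begin{equation}\label{eq:error}
\Delta_{\pm\eps/\sqrt w}\,e^{-wG}\quad\text{is negligible.}
\end{equation}

\medskip\noindent\emph{Step 3: correcting polynomials.}
Put $R_0=\phi_0(w)/\phi_1(w)$. For $k\ge1$, we construct negligible families $R_k(a,\bb,w,t_1,\dots,t_k)$ that are symmetric in $t_1,\dots,t_k\in T$ and polynomial of degree less than $k$ in $w$, such that $U_k:=e^{-wG}R_k$ satisfies
\begin{equation}\label{eq:recursion}
U_k(t_1,\dots,t_k)=\Delta_{t_k}U_{k-1}(t_1,\dots,t_{k-1})\qquad\text{whenever }w=\eps^2/t_k^2.
\end{equation}
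Here the arguments $a,\bb,w$ are suppressed. Suppose that $R_0,\dots,R_{k-1}$ have been found. With $\hat t_i=\operatorname{sign}(t_i)\,\eps/\sqrt w\in T$, let
\[
S=e^{wG}\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\Big(\prod_{i\in J}\Delta_{\hat t_i}\Big)U_{k-|J|}\big((t_i)_{i\notin J}\big).
\]
This function is symmetric in the $t_i$. It is negligible: use \eqref{eq:error} for $J=\{1,\dots,k\}$ and the induction hypothesis for all other $J$. If $w=\eps^2/t_k^2$, then $\hat t_k=t_k$. In that case, by the induction hypothesis, the terms for $J$ and $J\cup\{k\}$ cancel for each non-empty $J\not\ni k$. Only $J=\{k\}$ remains, so $e^{-wG}S$ satisfies \eqref{eq:recursion}.

Let $R_k$ be the Hermite interpolation polynomial of $w\mapsto S$ at the nodes $w_i=\eps^2/t_i^2$, $1\le i\le k$, counted with multiplicity:
\[
R_k=\sum_{i=1}^kS[w_1,\dots,w_i]\prod_{l<i}(w-w_l).
\]
It is symmetric in the $t_i$, and \eqref{eq:recursion} holds. By the Hermite--Genocchi formula, the divided difference $S[w_1,\dots,w_i]$ is an integral, over a fixed simplex, of $\partial_w^{i-1}S$ at convex combinations of $w_1,\dots,w_i$. Hence $R_k$ is smooth and negligible, also where nodes coincide.

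Two further properties follow by induction from these formulas. First, $G$ is even, so $R_k$ is unchanged if $a$, $\bb$ and all $t_i$ change sign. Second, $G$ enters $S$ only through factors $e^{-w(G(a+y,\bb)-G(a,\bb))}$ and through the earlier $R_i$, and each operator $\Delta_t$ shifts $a$ by vectors in $Y$ of length at most $3D/\eps$. Therefore:
\begin{equation}\label{eq:local}
\begin{gathered}
\text{$R_k$ depends on $(a,\bb)$ only through the increments}\\
G(a+y,\bb)-G(a,\bb),\qquad y\in Y,\ |y|\le3kD/\eps.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: the new norm.}
Choose $C^\infty$ functions $\chi,\beta,\zeta:\R\to[0,1]$ as follows. The function $\chi$ is even, vanishes for $|t|\le\sigma/2$ and equals $1$ for $|t|\ge\sigma$. The function $\beta$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. The function $\zeta$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $z\in E$ with $|z|<3$ and finite $J\subset\N$, put
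\[
\theta(z)=\sum_j\chi(t_j)\frac{v_j}{t_j},\qquad\beta_J(z)=\prod_{j\in J}\chi(t_j)\,\beta\Big(\frac{m_j}{t_j}\Big),
\]
and
\[
\Lambda(a,z)=\sum_{J\ne\emptyset}\beta_J(z)\,R_{|J|}\big(a,\bb,\,\cdot\,,(t_j)_{j\in J}\big).
\]
Terms containing a factor $\chi(t_j)=0$ are read as zero. Near a given $z$, only indices with $|t_j|>\sigma/4$ contribute, and there are at most $K$ of them. So $\Lambda(a,z)$ is a polynomial of degree less than $K$, and $\theta$ and $\Lambda$ are smooth for $|z|<3$. By Step 3, $\Lambda\to0$ in $C^2$ on $\{|a|<3r_0,\ |z|<3\}$ as $M\to\infty$. For large $M$ we may therefore define
\[
g(a,z)=\zeta(|a|/r_0)\,\zeta(|z|)\,q\big(\Lambda(a,z),\theta(z)\big),
\]
extended by zero where one of the cutoffs vanishes. This function is smooth and even. Its $C^2$ norm is at most $C\omega+o(1)$ as $M\to\infty$, where $C$ depends neither on $\omega$ nor on $M$.

Let $h(a,z,u)=u^2g(a/u,z/u)$ for $u\ne0$, and $h(a,z,0)=0$. Then $h$ vanishes unless $|a|<2r_0|u|$ and $|z|<2|u|$. So it is $C^\infty$ off the origin, with Hessian bounded by a fixed multiple of the $C^2$ norm of $g$. In view of \eqref{eq:HessW}, we can fix $\omega$ so small that, for all large $M$,
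\begin{equation}\label{eq:sizeh}
|h|\le\gamma u^2\qquad\text{and}\qquad W+h+\tfrac\gamma2|(a,z,u)|^2\ \text{ is convex.}
\end{equation}
We define
\[
V'(a,z,u')=V(a,u)+W(a,\bb,u)+h(a,z,u)+\gamma(|z|^2+u'^2),\qquad\text{where }u=N(z,u').
\]

\medskip\noindent\emph{Step 5: verification of \eqref{eq:close} and (A1)--(A3).}
Clearly $V'(a,0,0)=V(a,0)$. By \eqref{eq:N}, \eqref{eq:sizeW} and \eqref{eq:sizeh}, $|V'-V(a,u)|\le4\gamma(|a|^2+u^2)\le\eps V(a,u)$. This proves \eqref{eq:close}. The $\mu_j'$ have total mass zero and satisfy (A3). Continuity, homogeneity, symmetry and smoothness in (A1) follow from the construction. The function
\[
\tilde V(a,z,u)=\big[V(a,u)-\gamma|(a,u)|^2\big]+\big[W+h+\tfrac\gamma2|(a,z,u)|^2\big]+\tfrac\gamma2u^2
\]
is convex and even in $u$, hence non-decreasing in $u\ge0$. Therefore
\[
V'(a,z,u')-\tfrac\gamma2|(a,z,u')|^2=\tilde V(a,z,N(z,u'))+\tfrac\gamma2u'^2
\]
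is convex, which completes (A1).

We check (A2) with $\sigma'=e^{-2M}/(2r_0+2)$. Let $b_j=\bar b_j=0$ and $|t|\le\sigma'|(a,z,u')|$. Let $z^1$ and $z^2$ be obtained from $z$ by setting $b_j=t$ and $\bar b_j=t$, respectively, and let $\bb^1,\bb^2$ be their $\bb$-parts. These points have the same length and give the same $u=N(z^1,u')=N(z^2,u')$, and $|(a,z,u')|\le|a|+2u$. In particular $|t|\le e^{-2M}|(a,\bb^1,u)|$, so $W(a,\bb^1,u)=W(a,\bb^2,u)+\lambda_{n+1}t^2$. It remains to see that $h$ takes the same value at both points. If $|a|\ge2r_0u$, both values are zero. Otherwise $|t|/u\le e^{-2M}$, so $G(\cdot,\bb^1/u)-G(\cdot,\bb^2/u)$ is constant, and \eqref{eq:local} applies.

\medskip\noindent\emph{Step 6: verification of (A4).}
Fix $(a,z,u')$ with $a_j=0$ and $z_j=0$. Let $z^\pm_\tau$ be $z$ with its $j$th entry replaced by \eqref{eq:particle}. The numbers $|z_\tau^\pm|$ and $u=N(z^\pm_\tau,u')\ge\sqrt3\,\eps$ depend neither on $\tau$ nor on the sign. Put
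\[
\alpha=a/u,\qquad t=\eps/u\in(0,1),\qquad w=u^2=\eps^2/t^2.
\]
For $x\in E^n$, up to an additive constant that does not depend on $x$, $\tau$ or the sign,
\[
V'(a+x,z^\pm_\tau,u')=w\,G(\alpha+tx/\eps,\bb/u)+w\,g(\alpha+tx/\eps,z^\pm_\tau/u).
\]

Suppose first that $t\ge\sigma$ and $|\alpha|\le r_0-L$. Then both cutoffs $\zeta$ equal $1$ at all points that occur in the integral against $\mu_j'$. We have $\theta(z_\tau^\pm/u)=\theta(z/u)+\tau$. Moreover, $\beta_{\{j\}}$ equals $1$ at $z^+_\tau/u$ and $0$ at $z^-_\tau/u$, so $\Lambda$ does not depend on $\tau$. By Lemma~\ref{lem:wave}, integrating $e^{-w(G+g)}$ over $\tau$ gives $\phi_1(w)\,U^\pm$, where
\[
U^-=\sum_{J\not\ni j}\beta_J(z/u)\,U_{|J|}\big((t_i/u)_{i\in J}\big),\qquad
U^+=U^-+\sum_{J\not\ni j}\beta_J(z/u)\,U_{|J|+1}\big((t_i/u)_{i\in J},t\big).
\]
These sums include $J=\emptyset$. By \eqref{eq:recursion}, $U^+=U^-+\Delta_tU^-$. Integration against $\bar\mu*\vartheta_j^-+\eps\vartheta_j^+-\eps\vartheta_j^-$ thus gives
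\[
\phi_1(w)\big(-\eps\Delta_tU^-+\eps U^+-\eps U^-\big)=0,
\]
both at $\alpha+te_j$ and at $\alpha+t\bar e_j$. So the integral against $\mu'_j$ vanishes.

Suppose now that $t<\sigma$ or $|\alpha|>r_0-L$. In either case, every $y\in Y$ with $|y|\le L$ satisfies $t\le\sigma|(\alpha+y,1)|$. Also $\alpha+y\perp e_j,\bar e_j$. Since $W$ depends on its first argument only through its length, (A2) for $V$ gives
\[
G(\alpha+y+te_j,\bb/u)=G(\alpha+y+t\bar e_j,\bb/u)+\lambda_nt^2,\qquad y\in Y,\ |y|\le L.
\]
Let $x\in\supp\bar\mu\cup\{0\}$. By \eqref{eq:local} and the choice of $L$, the function $g(\cdot,z_\tau^\pm/u)$ takes the same value at $\alpha+tx/\eps+te_j$ and at $\alpha+tx/\eps+t\bar e_j$. As $w\lambda_nt^2=\log(1/\eps)$, we obtain
\[
e^{-V'(a+x+\eps e_j,\,z_\tau^\pm,\,u')}=\eps\,e^{-V'(a+x+\eps\bar e_j,\,z_\tau^\pm,\,u')}.
\]
So the integration against $\nu_j$ already gives zero.
\end{proof}

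\subsection{Passage to the limit}

We use the following result of \citet[Theorem 4]{Rosenthal1970}. For $2<q<\infty$ there is a constant $C$ such that, for all $m\in\N$ and $\delta\in(0,1]$, the space $\R^m$ with norm $\max(\|x\|_q,\delta\|x\|_2)$ is $C$-isomorphic to the range of a projection of norm at most $C$ in $\ell^q$. The range is spanned by independent, symmetric, three-valued random variables on a finite probability space.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Start from \eqref{eq:start} and apply Proposition~\ref{prop:step} repeatedly. Denote the function of order $n$ by $V_n$. Write $s_{n+1}$, $M_n$ and $\bar\mu_n$ for the parameters and the average used in passing to order $n+1$, and put $s_1=1$.

By (A1), $V_n(\cdot,0)$ is the square of a continuous norm on $E^n$, so $e^{-V_n(\cdot,0)}$ is Lipschitz. By (A3) and (A4), $|\int e^{-V_n(a+x,0)}\diff\mu_j(x)|\le C_n|a_j|$ for the measures $\mu_j$ of order $n$. We may therefore take $M_n$ so large that, in addition,
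\begin{equation}\label{eq:small}
\Big|\int e^{-V_n(a+x,0)}\diff\bar\mu_n(x)\Big|\le\frac1n,\qquad a\in E^n,\ |a|\le n.
\end{equation}

\emph{The space.} By \eqref{eq:close}, the formula $\|a\|^2=V_n(a,0)$, $a\in E^n$, consistently defines a norm on $\bigcup_nE^n$. Iterating \eqref{eq:close} and \eqref{eq:N}, and using $\sum_n\eps_n<\infty$, we get
\begin{equation}\label{eq:equiv}
\|(z^1,z^2,\dots)\|^p\asymp\sum_n\|z^n\|_{(s_n)}^p.
\end{equation}
In the $n$th factor, the measures $\bar\mu_1,\bar\mu_2,\dots$ involve only the entries with $j\le\max(M_n,M_{n+1})$. Let $Z$ be the completion of the span of all these coordinates. By \eqref{eq:equiv}, $Z$ is isomorphic to an $\ell^p$-sum of spaces $(\R^m,\|\cdot\|_{(s)})$, five for each $n$. By \eqref{eq:psi}, uniformly in $m$ and $s$,
\[
\|x\|_{(s)}\asymp\inf\big\{\|x'\|_p+s^{p/2-1}\|x''\|_2:x=x'+x''\big\}.
\]
The right hand side is the norm dual to $\max(\|x\|_q,s^{1-p/2}\|x\|_2)$, where $1/p+1/q=1$. By Rosenthal's theorem and duality, $Z$ is isomorphic to a complemented subspace of $\ell^p$.

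\emph{The measure.} The formula for $\mu_j'$ gives $\bar\mu_{n+1}=\bar\mu_n*\pi_n+\varrho_n$. Here $\pi_n$ is the average over $j\le M_{n+1}$ of the probability measures $\delta_{\eps_ne_j}*\vartheta_j^-$ of stage $n$, and $\|\varrho_n\|_{TV}\le\eps_n(\|\bar\mu_n\|_{TV}+3)$. As $\|\bar\mu_1\|_{TV}=2$, induction gives $\|\bar\mu_n\|_{TV}\le3$ and $\|\varrho_n\|_{TV}\le6\eps_n$.

Let $K_0=\supp\bar\mu_1\cup\{0\}$. For $n\ge1$, let $K_n$ consist of $0$ and the supports of the measures $\nu_j*\vartheta_j^\pm$, $j\le M_{n+1}$, of stage $n$. By \eqref{eq:equiv}, $K_n$ is a compact subset of a ball of radius $O(\eps_n)$ about $0$ in $Z$. Hence $K_\infty=\sum_{n\ge0}K_n$ is compact, and $\Pi_n=\pi_n*\pi_{n+1}*\cdots$ is a probability measure on a ball of radius $O(\eps_n)$ about $0$. The measures $\bar\mu_n*\Pi_n\in\M_0(Z)$ are supported in $K_\infty$ and converge in total variation to
\[
\mu=\bar\mu_1*\Pi_1+\sum_{n\ge1}\varrho_n*\Pi_{n+1}.
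\]
The measure $\bar\mu_1$ lives on the coordinates $t_j$ of the first factor, and these vanish $\Pi_1$-almost surely. So $\|\bar\mu_1*\Pi_1\|_{TV}=2>\sum_n6\eps_n$, and $\mu\ne0$.

Let $a\in Z$ have finitely many non-zero coordinates. Since $e^{-\|\cdot\|^2}$ is Lipschitz on $Z$, \eqref{eq:small} gives
\[
\Big|\int e^{-\|a+x\|^2}\diff(\bar\mu_n*\Pi_n)(x)\Big|\le\frac1n+O(\eps_n)
\]
for all large $n$. Hence $\int e^{-\|a+x\|^2}\diff\mu(x)=0$, and by continuity this holds for all $a\in Z$.

Finally, $B$ is isomorphic to $Z\oplus Z'$ for some Banach space $Z'$. Give this sum the norm $(\|x\|^2+\|x'\|_{Z'}^2)^{1/2}$. The Gaussian kernel then factorizes, so the embedding of $\mu$ vanishes on all of $B$. Take for $P$ and $Q$ the normalized positive and negative parts of $\mu$, which have equal mass.
\end{proof}

\section{Discussion}\label{sec:discussion}

Functional data need not be mapped into a Hilbert space in order to be compared by a radial kernel. Whichever norm is appropriate, including the supremum norm on $C([0,1])$, the Laplace kernel with one bandwidth identifies distributions, controls weak convergence and leads to strictly proper scoring rules. The Gaussian kernel has the same guarantees on spaces of type $2$. Below type $2$, Theorem~\ref{thm:counter} and Proposition~\ref{prop:usual} show that the answer can change under an equivalent norm.

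Several questions remain. We do not know whether type $2$ is necessary, among all separable Banach spaces, for the Gaussian kernel to be characteristic for every equivalent norm. For $\exp(-\|x-y\|^\alpha)$, Theorem~\ref{thm:main} covers $1\le\alpha\le p$ on spaces of type $p$, while the counterexample is specific to $\alpha=2$. Kernels with less than exponential decay, such as those with $\alpha<1$, require a different argument, because the function $F$ in Proposition~\ref{prop:key} need no longer be holomorphic on a strip.

\end{document}
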